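\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tvar}{tvar}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A sign argument for competing objectives]{On the correlation of competing objectives in dimension reduction: a sign argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The correlation between the total variance and the mean pairwise relative distance of randomly projected data is considered. Breger et al.\ bounded it from below and showed that their bound tends to $1$ for high-dimensional random data. We give a short, self-contained proof of this theorem. The two quantities are sums of the same terms with different weights, and it is enough to know the sign of the covariance of each term with each sum. No variance has to be evaluated. The argument also improves the result: whenever the original bound is nonnegative, its error term can be deleted and its main term replaced by its square root.
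\end{abstract}

\maketitle

\section{Introduction}
Orthogonal projections are among the cheapest ways to reduce the dimension of a data set. Which projector is suitable depends on the information that should survive, and two common objectives are
\begin{itemize}
\item[O1)] a large total variance of the projected data,
\item[O2)] a small relative distortion of the pairwise distances.
\end{itemize}
Principal component analysis is designed for O1), cf.~\cite{Pearson}, whereas random projections are the usual tool for O2), cf.~\cite{DG}. Breger et al.\ quantified the conflict between the two in \cite[Theorem 2.5]{Breger}. They bounded from below the correlation between the total variance and the mean relative distance under a random projector, and they showed that the bound approaches $1$ for random data of growing dimension. A different correlation, between original and projected distances of Gaussian data, is studied in \cite{Sao}.

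The only earlier proof that we know of is the one in \cite[Appendix A]{Breger}. It quotes an explicit moment formula on the Grassmannian, which comes from zonal polynomials, see \cite[Theorem 2.4 and Section 3.1]{BEG}. The covariance and both variances are then expanded into double sums of squared inner products. Numerator and denominator of the correlation are compared with a common double sum, the sign of the numerator is checked separately, and the common sum is estimated in turn.

Here we replace these computations with the observation that a weighted sum of nonnegative numbers is monotone in its weights. The squared correlation is the product of two regression slopes, and monotonicity bounds each slope in one line. The required nonnegativity follows from a single property of the random projector in $\R^d$: two squared projected lengths never have correlation below $-\frac{1}{d-1}$.

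That property is not new, since it is implied by the moment formula. We derive it directly by the symmetry considerations customary for low moments of random orthogonal matrices, cf.~\cite[Chapter 2]{Meckes}; the value $-\frac1{d-1}$ is the classical correlation of $d$ exchangeable variables with constant sum. The general principle that differently weighted sums of positively correlated variables are strongly correlated goes back at least to Wilks \cite{Wilks}. For the asymptotic statement we use Chebyshev's inequality, as is done in \cite{Breger} and, for the concentration of distances, in \cite{Beyer}.

Section \ref{sec:2} fixes the notation, states the theorem together with its improvement, and comments on both. The complete proof is given in Appendix \ref{app}.

\section{Competing objectives for orthogonal projections}\label{sec:2}
Throughout, $1\leq k<d$ and $m\geq 2$. We write $\G_{k,d}$ for the set of orthogonal projectors of rank $k$ on $\R^d$, and $\lambda_{k,d}$ for the probability measure on $\G_{k,d}$ that is invariant under orthogonal conjugation. For a data set $x=\{x_i\}_{i=1}^m\subset\R^d$ of distinct points, put
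\begin{equation*}
M:=\frac{m(m-1)}{2},\qquad a:=\min_{i<j}\|x_i-x_j\|^2,\qquad b:=\max_{i<j}\|x_i-x_j\|^2 .
\end{equation*}

\subsection{Objectives O1) and O2)}
Following \cite{Breger}, we assess a projector $p\in\G_{k,d}$ by the total sample variance of the projected data and by the mean of the scaled relative distances,
\begin{align}
\tvar(px)&:=\frac{1}{2M}\sum_{i<j}\|p(x_i-x_j)\|^2,\label{eq:tvar}\\
\mathcal{M}(p,x)&:=\frac{d}{kM}\sum_{i<j}\frac{\|p(x_i-x_j)\|^2}{\|x_i-x_j\|^2}.\label{eq:M}
\end{align}
Objective O1) calls for a large value of \eqref{eq:tvar}, while O2) requires \eqref{eq:M} to stay near $1$. A strong positive correlation between the two therefore indicates that the objectives compete.

\subsection{Correlation between the objectives}
The random projector may follow any distribution that shares its low moments with $\lambda_{k,d}$:
\begin{definition}
A \emph{cubature measure of strength $t$} is a Borel probability measure on $\G_{k,d}$ under which every polynomial of degree at most $t$ in the matrix entries has the same integral as under $\lambda_{k,d}$.
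\end{definition}

The bound \eqref{eq:old} and its limit below constitute \cite[Theorem 2.5]{Breger}, and \eqref{eq:new} is the improvement that our proof provides.

\begin{theorem}\label{thm}
Suppose that $x_1,\ldots,x_m\in\R^d$ are distinct and that the law of $P$ is a cubature measure of strength at least $2$. If $d\geq M$, then the correlation of $\mathcal{M}(P,x)$ and $\tvar(Px)$ is well defined, positive, and satisfies
\begin{equation}\label{eq:old}
\Corr(\mathcal{M}(P,x),\tvar(Px))\geq \frac ab-\frac Md\cdot\frac ba .
\end{equation}
If $d\geq Mb/a$, then even
\begin{equation}\label{eq:new}
\Corr(\mathcal{M}(P,x),\tvar(Px))\geq \sqrt{\frac ab}.
\end{equation}

Now fix $m$ and, for each $d$, let the entries of $x_1,\ldots,x_m$ be independent and identically distributed. Their law may depend on $d$, provided that its fourth moment stays bounded and its variance stays bounded away from $0$. Then the right-hand side of \eqref{eq:old} tends to $1$ in probability as $d\to\infty$.
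\end{theorem}

The right-hand side of \eqref{eq:old} is negative for $d<Mb/a$, so that \eqref{eq:new} applies whenever \eqref{eq:old} says more than positivity. For instance, $m=10$, $d=100$ and $a/b=0.8$ give about $0.24$ in \eqref{eq:old} and $0.89$ in \eqref{eq:new}. For equidistant points, \eqref{eq:new} returns the exact value $1$ instead of $1-M/d$.

\begin{remark}
The lower bound on the variance is automatic for a nonconstant law that does not depend on $d$. It is left implicit in the statement in \cite{Breger} and is assumed in the proof there, where the squared entries of $x_i-x_j$ have a positive mean independent of $d$. Some such condition is necessary. Take $m=3$ and let each entry be the sum of a Bernoulli variable with mean $1/d$ and an independent uniform variable on $[0,1/d]$. The entries are bounded and the points are almost surely distinct. With probability tending to $e^{-2}(1-e^{-1})$, only $x_3$ has a nonzero Bernoulli part, and then $a\leq 1/d$ while $b\geq(1-1/d)^2$.
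\end{remark}

\appendix
\section{Proof of Theorem \ref{thm}}\label{app}

\subsection{Proof of \eqref{eq:old} and \eqref{eq:new}}
Since $\|Pu\|^2=u^\top Pu$ is linear in $P$, only moments of $P$ of degree at most $2$ occur, and we may assume $P\sim\lambda_{k,d}$. The matrix $(P_{ij})$ of $P$ then has the same law in every orthonormal basis. In particular, $\sigma^2:=\Var(\|Pu\|^2)$ is the same for all unit vectors $u$. It is positive because $p\mapsto\|pu\|^2$ is continuous and nonconstant, and $\lambda_{k,d}$ has full support.

Given unit vectors $u,v$, choose the basis so that $u=e_1$ and $v=ce_1+se_2$, where $c^2+s^2=1$. Changing the sign of $e_2$ shows $\Cov(P_{11},P_{12})=0$. Since $\trace(P)=k$ is constant and $e_2,\ldots,e_d$ can be permuted, we also have
\begin{equation*}
0=\Cov(P_{11},\trace(P))=\sigma^2+(d-1)\Cov(P_{11},P_{22}).
\end{equation*}
From $\|Pu\|^2=P_{11}$ and $\|Pv\|^2=c^2P_{11}+2csP_{12}+s^2P_{22}$ we obtain
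\begin{equation}\label{eq:pair}
\Cov(\|Pu\|^2,\|Pv\|^2)=\sigma^2\Big(c^2-\frac{s^2}{d-1}\Big)\geq-\frac{\sigma^2}{d-1},
\end{equation}
with equality only if $u\perp v$.

Let $y_1,\ldots,y_M$ be the differences $x_i-x_j$, $i<j$, and set
\begin{equation*}
w_l:=\|y_l\|^2\in[a,b],\qquad Z_l:=\frac{\|Py_l\|^2}{w_l},\qquad S:=\sum_{l=1}^M Z_l,\qquad T:=\sum_{l=1}^M w_lZ_l .
\end{equation*}
Then $S$ and $T$ are positive multiples of $\mathcal{M}(P,x)$ and $\tvar(Px)$, so the correlation in question is $\Corr(S,T)$. Each $Z_l$ has variance $\sigma^2$, and applying \eqref{eq:pair} to the other $M-1$ summands gives
\begin{equation}\label{eq:signs}
\Cov(Z_l,S)\geq\sigma^2\Big(1-\frac{M-1}{d-1}\Big),\qquad
\Cov(Z_l,T)\geq\sigma^2\Big(a-\frac{M-1}{d-1}\,b\Big).
\end{equation}

For $d\geq M$, it follows that $\Cov(Z_l,S)>0$. (This is clear for $m=2$. For $m\geq3$ the first inequality in \eqref{eq:signs} is strict, because a side of a triangle cannot be orthogonal to both other sides.) Lowering all weights to $a$ therefore yields
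\begin{equation}\label{eq:slope1}
\Cov(S,T)=\sum_l w_l\Cov(Z_l,S)\geq a\sum_l\Cov(Z_l,S)=a\Var(S)>0 .
\end{equation}
Hence the correlation is well defined and positive. This settles \eqref{eq:old} for $d<Mb/a$, where its right-hand side is less than $\frac ab-1\leq0$.

For $d\geq Mb/a$, we have $\frac{M-1}{d-1}\leq\frac Md\leq\frac ab$, so that \eqref{eq:signs} also gives $\Cov(Z_l,T)\geq0$. Raising all weights to $b$ yields
\begin{equation}\label{eq:slope2}
\Var(T)=\sum_l w_l\Cov(Z_l,T)\leq b\sum_l\Cov(Z_l,T)=b\Cov(S,T).
\end{equation}
By \eqref{eq:slope1} and \eqref{eq:slope2},
\begin{equation*}
\Corr(S,T)^2=\frac{\Cov(S,T)}{\Var(S)}\cdot\frac{\Cov(S,T)}{\Var(T)}\geq\frac ab .
\end{equation*}
This is \eqref{eq:new}, and \eqref{eq:old} follows from $\sqrt{a/b}\geq a/b$. \qed

\subsection{Proof of the convergence in Theorem \ref{thm}}
Let $\xi,\xi'$ be two of the independent entries, with variance $\tau^2$ and fourth moment at most $K$. Each $w_l$ is a sum of $d$ independent copies of $(\xi-\xi')^2$, and $\EE(\xi-\xi')^2=2\tau^2$, $\EE(\xi-\xi')^4\leq16K$. Thus $w_l/(2d\tau^2)$ has mean $1$ and variance at most $4K/(d\tau^4)\to0$, and it tends to $1$ in probability by Chebyshev's inequality. As $M$ is fixed, so do the minimum and the maximum over $l$. Consequently, the points are distinct with probability tending to $1$, and $a/b\to1$ in probability. Together with $M/d\to0$, this proves the claim. \qed

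\begin{thebibliography}{9}

\bibitem{Beyer}
K.~Beyer, J.~Goldstein, R.~Ramakrishnan, and U.~Shaft, \emph{When is ``nearest neighbor'' meaningful?}, Database Theory -- ICDT'99, Lecture Notes in Comput. Sci., vol.~1540, Springer, 1999, pp.~217--235.

\bibitem{BEG}
B.~G. Bodmann, M.~Ehler, and M.~Gr\"af, \emph{From low to high-dimensional moments without magic}, J. Theoret. Probab. \textbf{31} (2018), 2167--2193, arXiv:1601.07401.

\bibitem{Breger}
A.~Breger, J.~I. Orlando, P.~Harar, M.~D\"orfler, S.~Klimscha, C.~Grechenig, B.~S. Gerendas, U.~Schmidt-Erfurth, and M.~Ehler, \emph{On orthogonal projections for dimension reduction and applications in augmented target loss functions for learning problems}, J. Math. Imaging Vision \textbf{62} (2020), 376--394, arXiv:1901.07598.

\bibitem{DG}
S.~Dasgupta and A.~Gupta, \emph{An elementary proof of a theorem of Johnson and Lindenstrauss}, Random Structures Algorithms \textbf{22} (2003), 60--65.

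\bibitem{Meckes}
E.~S. Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.

\bibitem{Pearson}
K.~Pearson, \emph{On lines and planes of closest fit to systems of points in space}, Philos. Mag. \textbf{2} (1901), 559--572.

\bibitem{Sao}
P.~Sao, \emph{Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models}, arXiv:2609.02155 (2026).

\bibitem{Wilks}
S.~S. Wilks, \emph{Weighting systems for linear functions of correlated variables when there is no dependent variable}, Psychometrika \textbf{3} (1938), 23--40.

\end{thebibliography}
\end{document}
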